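# Exact Hash Property of Randomly Interleaved Codes: The Replica-Symmetric Formula under Information Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to first order in the block length, how much a family of randomly interleaved and dithered functions reveals about correlated sources. The alphabet is any finite abelian group. The sources and functions need only be information stable, which holds for all stationary ergodic sources and all linear functions. The answer is the maximum of a Bethe functional over the fixed points of density evolution, as the replica method predicts, and no convexity, sparsity or spectrum condition is imposed. For these ensembles, the formula replaces the hash property by a necessary and sufficient condition for Slepian-Wolf coding with $o(n)$ additional bits. It also yields broadcast channel codes, and it gives the conditional entropy of every bounded-degree configuration-model LDPC ensemble for every finite memoryless source with side information.

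## I. Introduction

Our goal is to decide exactly when given functions can take the place of random binning in Slepian-Wolf source coding [3] and broadcast channel coding [4].

Muramatsu and Miyake [1], [2] reduced both problems to two properties of an ensemble of functions. *Collision resistance* means that the function values determine the sources. *Saturation* means that the function values fill their range. They derived both from the hash property, a bound on pairwise collision probabilities satisfied by sparse matrices of logarithmic degree. This condition is only sufficient. It does not cover bounded-degree matrices, and it does not say how much an imperfect function loses.

We fix the functions and randomize each by an interleaver and a dither. Under information stability, we compute the joint entropy of their values up to $o(n)$ (Theorems 1 and 2). It depends only on how the source and each function, taken separately, behave on memoryless channels. Collision resistance and saturation, both up to $o(n)$ bits, are the two extreme cases of the formula.

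Formulas of this kind have long been predicted. For LDPC codes the prediction underlies the Maxwell construction [5]. One inequality is proved in [6] under a convexity condition, the Maxwell threshold is established for a class of ensembles in [7], and the rank formula of [8] covers erasures. For sparse factor graphs, the replica-symmetric formula is proved in [9], [10] under a positivity hypothesis. The convexity used for Gaussian channels fails for other channels [11]. For the non-convex sparse stochastic block model, [12] obtains one bound, and [13] represents the limit, if it exists, by an unspecified critical point. These works concern models made of many small factors. Here no convexity is assumed, and a component may be a single code of length $n$ or a source with memory. An analogous composition rule for random rotations is proposed in [14].

The proof replaces the links of the interleaver, a few at a time, by memoryless observations. This follows the interpolation method [6], [15], in its adaptive [16] and Hamilton-Jacobi [12] forms. We also use pinning [17], [9] and the monotonicity of the potential along density evolution [18]. The new step is to use the degradation order in place of convexity. The interpolation error is an indefinite quadratic form, but it is nonnegative on the difference of two comparable channels. We arrange both halves of the proof so that only such differences occur.

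## II. Definitions and Notations

Let $\mathcal U$ be a finite abelian group of order $q$, and let $\mathcal K\equiv\{1,\dots,k\}$. Both $q$ and $k$ are fixed. Logarithms have base 2, and $\imath(V|W)\equiv-\log P(V|W)$.

Let $\mathcal M$ be the simplex of distributions on $\mathcal U$. A *probe of type* $m\in\mathcal M$ on a symbol $x$ returns $x+N$, where $N\sim m$ is independent noise and $m$ is known to the observer. Translating $m$ does not change the information obtained, so we average every measure on $\mathcal M$ over translations.

Let $\mathcal P$ be the compact set of translation-invariant probability measures on $\mathcal M$, with the weak topology. For $q=2$, it is the set of binary-input symmetric channels. Let $o\in\mathcal P$ be concentrated on the uniform distribution, and let $e\in\mathcal P$ be concentrated on the vertices. A probe drawn from $e$ reveals its symbol and is called a *pin*.

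Put $h(\alpha)\equiv\int H(m)\,d\alpha(m)$ and
$$\langle\mu,m\rangle\equiv\log q-H(\mu*m),$$
where $*$ is convolution on $\mathcal U$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to signed measures. Note that $\langle o,\cdot\rangle=0$.

We write $\alpha\preceq\alpha'$ if $\int\phi\,d\alpha\le\int\phi\,d\alpha'$ for all continuous convex $\phi$. By the Blackwell-Strassen theorem [19], this means that there are $M\sim\alpha$ and $M'\sim\alpha'$ with $E[M'|M]=M$. Drawing $N\sim M'$ then shows that an $\alpha$-probe is a degraded $\alpha'$-probe. We have $o\preceq\alpha\preceq e$.

For vectors of measures, the order is componentwise, $p\cdot\nu\equiv\sum_r\langle p_r,\nu_r\rangle$, and $o,e$ denote constant vectors. Two vectors are *comparable* if one is $\preceq$ the other. Lemmas 1–5 are proved in the Appendix.

**Lemma 1.** The following hold in $\mathcal P$.

(a) If $\alpha\preceq\alpha'$ and $\beta\preceq\beta'$, then $\langle\alpha'-\alpha,\beta'-\beta\rangle\ge0$.

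(b) The function $\langle\alpha,\cdot\rangle$ determines $\alpha$.

(c) If $\alpha_n\to\alpha$, $\kappa>0$ and $0\le t\le1$, then $t\alpha_n+\kappa o\preceq t\alpha+\kappa e$ for all large $n$.

## III. Exact Hash Property

### A. Formal Definition and Basic Properties

A *system* $\Omega$ consists of finitely many random vectors $\boldsymbol X_r\in\mathcal U^n$ and finite-valued side information $S$, with an arbitrary joint distribution. The index $r$ is called a *class*. We consider sequences of systems with a fixed set of classes.

**Definition 1.** Let $\nu=(\nu_r)$ with $\nu_r\in\mathcal P$. Probe every symbol of class $r$ with an independent type drawn from $\nu_r$. Let $L_n(\nu)$ be the logarithm of the ratio of the probability of the outputs, given $S$ and the types, to their uniform probability.

- The *profile* is $\Psi_n(\nu)\equiv E[L_n(\nu)]/n$.
- The *transfer map* $T_n(\nu)$ has as its $r$-th component the law of the posterior distribution of a uniformly chosen symbol of $\boldsymbol X_r$, given its position, $S$, and all probes except its own.
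- The sequence is *information stable*, or simply *stable*, if $L_n(\nu)/n-\Psi_n(\nu)\to0$ in probability for every $\nu$.

Thus $T_n$ is the density-valued form of the EXIT function [20].

**Lemma 2.** The map $T_n$ is continuous and order preserving, and the profiles of all systems are equicontinuous. If $\nu$ and $\nu'$ are comparable, then
$$\Psi_n(\nu')\ge\Psi_n(\nu)+T_n(\nu)\cdot(\nu'-\nu).\tag{1}$$

The *system of a function* $A$ on $\mathcal U^n$ consists of a uniform vector $\boldsymbol V$ and the side information $A\boldsymbol V$. We call a sequence of functions stable if their systems are stable.

**Lemma 3.** Jointly stationary ergodic finite-alphabet sources with side information are stable. Every sequence of linear functions (group homomorphisms) is stable. Independent stable systems together form a stable system.

Now let there be $2k$ classes, grouped in pairs $\{r,\bar r\}$. For $p\in\mathcal P^{2k}$, put
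$$\bar p_r\equiv p_{\bar r},\qquad Q(p)\equiv\tfrac12\,p\cdot\bar p,$$
and define
$$G_n\equiv\max\{\Psi_n(\bar p)-Q(p):\ p=T_n(\bar p)\}.\tag{2}$$
The maximum exists, as shown in Section VI-A. For each pair, form $\boldsymbol X_r+\Pi\boldsymbol X_{\bar r}$ with its own independent uniform permutation of the coordinates. Let $\boldsymbol Y$ collect these $k$ sums and $\boldsymbol\Pi$ the permutations.

**Theorem 1.** For every stable sequence of systems,
$$k\log q-\frac1n\,\imath(\boldsymbol Y|S,\boldsymbol\Pi)-G_n\to0\quad\text{in }L^1.$$
Moreover, if another sequence of systems has profiles $\Psi'_n$ with $\Psi_n-\Psi'_n\to0$ pointwise, then its values (2) satisfy $G_n-G'_n\to0$.

### B. Ensembles of Interleaved Functions

For a function $A$ on $\mathcal U^n$, the *interleaved ensemble* is
$$\mathsf A\boldsymbol x\equiv A(\boldsymbol d-\Pi\boldsymbol x),$$
where the permutation $\Pi$ and the dither $\boldsymbol d\in\mathcal U^n$ are uniform and independent. For linear $A$, the dither and the sign can be omitted.

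Let $(\boldsymbol X_{\mathcal K},S)$ be a source with profile $\Psi_X$ and transfer map $T_X$. Let $A_j$ have profile $\Psi_j$, transfer map $T_j$ and rate $R_j\equiv H(A_j\boldsymbol V)/n$. The dependence on $n$ is suppressed. For the independent union of these systems, (2) becomes
$$G_n=\max\Big\{\Psi_X(\alpha)+\sum_j\big[\Psi_j(\beta_j)-\langle\alpha_j,\beta_j\rangle\big]:\ \beta=T_X(\alpha),\ \alpha_j=T_j(\beta_j)\Big\}.\tag{3}$$
Put
$$\Delta_n\equiv\frac1nH(\boldsymbol X_{\mathcal K}|S)-\sum_jR_j+G_n.\tag{4}$$
The functions are interleaved independently, and $\boldsymbol a_j\equiv\mathsf A_j\boldsymbol X_j$.

**Theorem 2.** If the source and the functions are stable, then in $L^1$
$$\frac1n\imath(\boldsymbol a_{\mathcal K}|S,\mathsf A_{\mathcal K})-\Big[\sum_jR_j-G_n\Big]\to0,
\qquad
\frac1n\imath(\boldsymbol X_{\mathcal K}|\boldsymbol a_{\mathcal K},S,\mathsf A_{\mathcal K})-\Delta_n\to0.$$

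Hence $G_n$ measures the failure of saturation, and $\Delta_n$ measures the failure of collision resistance.

Call a stable sequence of functions with rates tending to $R$ *memoryless-optimal* if
$$\frac1nH(A\boldsymbol V|\boldsymbol V+\boldsymbol N,\boldsymbol M)\to\min\{R,h(\beta)\}\quad\text{for all }\beta\in\mathcal P.$$
Here $\boldsymbol M$ and $\boldsymbol N$ are the types and noises of independent $\beta$-probes.

**Theorem 3.** Let the $A_j$ be memoryless-optimal with limiting rates $R_j$. Then, for every stable source,
$$\frac1nH(\boldsymbol a_{\mathcal K}|S,\mathsf A_{\mathcal K})-\min_{\mathcal J\subset\mathcal K}\Big[\frac1nH(\boldsymbol X_{\mathcal J}|S)+\sum_{j\notin\mathcal J}R_j\Big]\to0,\tag{5}$$
as for random binning. Conversely, a stable sequence of functions with a limiting rate is memoryless-optimal if it satisfies (5), with $k=1$, for all stationary memoryless sources with side information.

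**Remark 1.** Parity-check matrices of binary Reed-Muller codes with limiting rate in $(0,1)$ are memoryless-optimal. For $h(\beta)<R$ this follows from [21], and the other case follows by mixing $\beta$ with $e$. These codes are treated on finite-state channels in [22]. Without interleaving they can miss part of a multi-terminal region [23].

### C. Ensembles of Sparse Matrices

Take $N$ independent copies of a finite-valued pair $(X,S)$ with $X\in\mathcal U$. Let there be $N\Lambda_d$ columns and $NP_d$ rows of degree $d$, for finitely many $d\ge1$, with $\sum d\Lambda_d=\sum dP_d\equiv\bar d$. Match the column and row sockets uniformly at random. Each entry of the matrix $\mathsf A$ is the number of edges joining its row and column.

Let $\sigma_d(\alpha)\in\mathcal P$ be the law of the posterior of $X$ given $S$ and $d$ independent $\alpha$-probes. Let $\alpha*\beta$ be the law of the convolution of independent types, with $\beta^{*0}\equiv e$.

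**Theorem 4.** As $N\to\infty$, $H(X^N|\mathsf AX^N,S^N,\mathsf A)/N$ tends to the maximum of
$$\sum_d\Lambda_dh(\sigma_d(\alpha))-\sum_dP_dh(\beta^{*d})+\bar d\,[h(\alpha*\beta)-h(\alpha)]$$
over the solutions of
$$\alpha=\sum_d\frac{dP_d}{\bar d}\,\beta^{*(d-1)},\qquad\beta=\sum_d\frac{d\Lambda_d}{\bar d}\,\sigma_{d-1}(\alpha).$$

For $q=2$, this is the replica-symmetric prediction for irregular LDPC codes. The functional is the negative of the potential in [18].

## IV. Slepian-Wolf Source Coding

Encoder $j$ sends $\mathsf A_j\boldsymbol X_j$ and may append $o(n)$ further bits. The decoder knows $S$ and the functions. The error probability is averaged over the ensemble.

**Theorem 5.** Let the source and the functions be stable. The additional bits and the decoder can be chosen so that the block error probability tends to zero if and only if $\Delta_n\to0$. If $\limsup\Delta_n>0$, the upper limit of the error probability is one.

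For memoryless-optimal functions and stationary ergodic sources, Theorem 3 shows that $\Delta_n\to0$ exactly on the Slepian-Wolf region.

## V. Broadcast Channel Coding

Let $\mu_{Y_{\mathcal K}|X}$ be a stationary memoryless broadcast channel with finite alphabets and independent messages. Fix $\mu_{U_{\mathcal K}X}$ with each $U_j\in\mathrm{GF}(q)$.

As in [1], receiver $j$ has a matrix $A_j$, whose value is shared in advance, and a matrix $A'_j$, whose value carries the message. Their rates tend to $r_j$ and $R_j>0$. We assume that the stacked matrix $\widehat A_j\equiv(A_j,A'_j)$ has full row rank. Both parts use the same interleaver.

**Theorem 6.** Assume that

1. $\Delta_n\to0$ for the function $A_j$, the source $\boldsymbol U_j$ and the side information $\boldsymbol Y_j$, for each $j$;
2. $G_n\to0$ for the functions $\widehat A_{\mathcal K}$ and the source $\boldsymbol U_{\mathcal K}$.

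Then the rates $(R_j)$ are achieved with vanishing block error probability by the interleaved matrices, after the following changes. We append $o(n)$ rows to $A_j$, and we remove $o(n)$ rows of $A'_j$ after adding linear combinations of them to its other rows.

By Theorem 3, the assumptions hold if $A_j$ and $\widehat A_j$ are memoryless-optimal, $r_j>H(U_j|Y_j)$, and $\sum_{j\in\mathcal J}(r_j+R_j)<H(U_{\mathcal J})$ for all nonempty $\mathcal J$. These inequalities give the $k$-receiver Marton region of [1].

## VI. Proof of Theorems

### A. Proof of Theorem 1

*1) Partially linked systems.* Permute every class independently and uniformly, and call the resulting positions *slots*. A *configuration* $c$ is a collection of observations on disjoint slots. An observation is either a probe of a prescribed type or a *link*, which returns the sum of one slot of class $r$ and one of class $\bar r$.

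Let $L(c)$ be the log-ratio of the probability of the outputs, given $S$ and the permutations, to their uniform probability. Put $g(c)\equiv E[L(c)|\Omega]/n$. The joint law of $(\Omega,L(c))$ does not depend on which slots are used. Since $L(c)\le2kn\log q$ and $P(L(c)<-x)\le2^{-x}$, the variables $L(c)/n$ are uniformly integrable.

Let $\mathcal Z$ be the compact convex set of formal sums $z=t\ell+\nu$. Here $t\ge0$, the $\nu_r$ are translation-invariant nonnegative measures with a common mass $|\nu|$, and $s(z)\equiv t+|\nu|\le1$. An ordinary inequality between such sums means componentwise inequality of numbers and measures.

A sequence of configurations *represents* $z$ if each pair has $(t+o(1))n$ links and the counting measure of the types in class $r$, divided by $n$, tends to $\nu_r$. The fully linked configuration, which appears in the theorem, represents $\ell$. When $|\nu|<1$, we pad $\nu$ with $o$ in $\Psi_n$, in $T_n$ and in the order $\preceq$.

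**Lemma 4.** The following hold uniformly over all systems.

(a) $E[(L(c)/n-g(c))^2]=O(1/n)$.

(b) For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that, apart from $\delta n$ observations, $c'$ arises from $c$ by translating types and moving them by at most $\delta$. Then $E|g(c)-g(c')|\le\varepsilon$.

Part (b) applies, for large $n$, to sequences that represent sufficiently close points of $\mathcal Z$.

Call a sequence of systems *fully stable* if there is a continuous function $F$ on $\mathcal Z$ such that $L(c_n)/n\to F(z)$ in $L^1$ whenever $c_n$ represents $z$. Call $z$ *regular* if $s(z)<1$, $z\ge\kappa e$ for some $\kappa>0$, and $\tau\mapsto F(z+\tau e)$ is differentiable at $0$. Write $z\ll z'$ if
$$z'=z-v_1+v_2+\theta e,\qquad0\le v_1\le z,\quad v_2\ge0,\quad\theta>s(v_1).$$
This means that $z'$ has enough extra pins to simulate the observations that it lacks. Put $C\equiv2k\log q$.

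**Lemma 5.** Let the sequence be fully stable.

(a) Adding $\delta\ell$ or $\delta a$, with $a\in\mathcal P^{2k}$, increases $F$ by an amount in $[0,C\delta]$. The function $F$ is convex along each such $a$.

(b) Each regular $z$ has a *state* $p=p(z)\in\mathcal P^{2k}$ such that
$$F(z+\delta v)=F(z)+\delta\,[uQ(p)+p\cdot\xi]+o(\delta)\qquad(\delta\downarrow0).\tag{6}$$
This holds for every $v=u\ell+\xi=v_2-v_1$ with $v_1,v_2\ge0$ and $\delta v_1\le z$ for small $\delta$.

(c) If $z\ll z'$ are regular, then $p(z)\preceq p(z')$.

By (a), all but countably many interior points of a segment in direction $e$ are regular. By Lemma 1(a),
$$Q(p-p')\ge0\quad\text{whenever }p\text{ and }p'\text{ are comparable}.\tag{7}$$

Steps 2–4 prove the following claim, and Step 5 deduces the theorem.

**Claim.** Let $F$ be the limit of a fully stable sequence. Let $\Psi_n$ be the profiles of any systems, and suppose that $\Psi_n$ tends uniformly to the restriction $\Psi$ of $F$ to $t=0$. Then $G_n\to F(\ell)$.

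*2) Fixed points.* For $z=t\ell+\nu$, put
$$B_z(p)\equiv\Psi_n(\nu+t\bar p)-tQ(p),\qquad G_n(z)\equiv\max\{B_z(p):p=T_n(\nu+t\bar p)\}.$$
Thus $G_n=G_n(\ell)$. If $p$ is comparable with $p'\equiv T_n(\nu+t\bar p)$, then (1) and (7) give
$$B_z(p')-B_z(p)\ge t\,p'\cdot(\bar p'-\bar p)-t[Q(p')-Q(p)]=tQ(p'-p)\ge0.$$
The iterates of such a $p$ are monotone. They converge because convex functions span a dense subspace of the continuous functions, and the limit is a fixed point. Therefore
$$G_n(z)\ge B_z(p)\quad\text{if }p\text{ is comparable with }T_n(\nu+t\bar p).\tag{8}$$
Taking $p=o$ shows that fixed points exist. By compactness, the maximum is attained and $G_n(z)$ is upper semicontinuous.

Let $p$ attain $G_n(z)$. After adding probes, adding links or removing links, $p$ is still comparable with its image. Hence (8) and (1) give, whenever the arguments lie in $\mathcal Z$,
$$G_n(z+\delta a)\ge G_n(z)+\delta\,p\cdot a,\qquad G_n(z\pm\delta\ell)\ge G_n(z)\pm\delta Q(p).\tag{9}$$

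*3) Proof that $\limsup G_n\le F(\ell)$.* Fix $n$ and small $\eta,\varepsilon>0$. On $\{s(z)<1-\eta\}$, put
$$F_\eta(z)\equiv\frac1\eta\int_0^\eta F(z+\tau e)\,d\tau,\qquad
\Phi(z)\equiv G_n(z)-F_\eta(z)-\varepsilon t-\frac{\varepsilon}{1-\eta-s(z)}.$$
The function $\Phi$ attains its maximum at some $z=t\ell+\nu$. We show that $t=0$.

Suppose that $t>0$. Let $p$ attain $G_n(z)$. Let $p_\tau\equiv p(z+\tau e)$, and let $\tilde p\equiv E[p_\tau]$ for $\tau$ uniform on $(0,\eta)$. The states $p_\tau$ are totally ordered by Lemma 5(c). With an independent copy $\tau'$, (7) gives
$$E[Q(p_\tau)]-Q(\tilde p)=\tfrac12E[Q(p_\tau-p_{\tau'})]\ge0.\tag{10}$$

By dominated convergence, we may apply (6) under the integral defining $F_\eta$. Put $b\equiv\varepsilon/(1-\eta-s(z))^2$. From $\Phi(z+\delta a)\le\Phi(z)$ and (9),
$$(p-\tilde p)\cdot a\le b\quad\text{for all }a\in\mathcal P^{2k}.$$
Choosing $\bar a=(p+\tilde p)/2$ gives $Q(p)-Q(\tilde p)\le b$. On the other hand, $\Phi(z-\delta\ell)\le\Phi(z)$, (9) and (10) give
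$$Q(p)\ge E[Q(p_\tau)]+\varepsilon+b\ge Q(\tilde p)+\varepsilon+b.$$
This is a contradiction.

At $t=0$ we have $G_n(z)=\Psi_n(z)$ and $F_\eta\ge\Psi$. Hence $\Phi\le\|\Psi_n-\Psi\|_\infty$ everywhere. Letting $\varepsilon\to0$ and then $\eta\to0$ gives
$$G_n(t\ell)\le F(t\ell)+\|\Psi_n-\Psi\|_\infty\qquad(t<1).$$
By (9), $G_n(\ell)\le G_n(t\ell)+C(1-t)$. Letting $t\to1$ proves the inequality.

*4) Proof that $\liminf G_n\ge F(\ell)$.* Fix $t\in(0,1)$, put $\kappa\equiv(1-t)/4$, and let $\{a_i\}_{i\ge1}$ be dense in $\mathcal P^{2k}$. Choose $\tau_0\in(\kappa/2,\kappa)$ so that
$$z_0\equiv t\ell+\nu_0,\qquad\nu_0\equiv\kappa\sum_i2^{-i}a_i+\tau_0e,$$
is regular. Put $p\equiv p(z_0)$ and $y\equiv\nu_0+t\bar p$. An *offset* is a vector $v=\pm\rho a_i$ with $0<\rho\le\kappa2^{-i}$. By (6) and Lemma 1(b), the inequalities
$$p'\cdot v\le F(z_0+v)-F(z_0)\quad\text{for all offsets }v\tag{11}$$
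force $p'=p$. We shall prove
$$\Psi(y)\ge F(z_0)+tQ(p),\qquad\Psi(y+v)-\Psi(y)\le F(z_0+v)-F(z_0)\tag{12}$$
for all offsets $v$.

Fix $\varepsilon>0$, a finite set $\mathcal V$ of offsets, and a closed convex neighborhood $\mathcal N$ of $p$ on which $Q\ge Q(p)-\varepsilon$. By compactness, we can enlarge $\mathcal V$ and choose $\varepsilon'>0$ so that every $p'$ satisfying (11) on $\mathcal V$, up to an error $\varepsilon'$, lies in $\mathcal N$.

For small $\eta>0$, let $v^\eta\equiv v\pm2\eta e$, with the sign of $v$, and let
$$F^\eta(z)\equiv\max_{0<\tau<\eta}\Big[F(z+\tau e)-\frac{\eta^3}{\tau(\eta-\tau)}\Big].$$
Then $F^\eta$ is continuous and equals $F+O(\eta)$. At a maximizing $\tau$, a convex function is touched from above by a smooth one. Hence $z+\tau e$ is regular.

Call $(u,\gamma)\in[0,t]\times\mathcal N$ *admissible* if $z\equiv z_0+u(\bar\gamma-\ell)$ satisfies
$$F(z+v^\eta)-F^\eta(z)\le F(z_0+v^\eta)-F^\eta(z_0)+\eta u\qquad(v\in\mathcal V),\tag{13}$$
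$$F^\eta(z)\ge F^\eta(z_0)+u[Q(p)-\varepsilon-\eta].\tag{14}$$
The admissible pairs form a compact set containing $(0,p)$. Take one with the largest $u$, and suppose that $u<t$.

Let $z'=z+\tau'e$ attain $F^\eta(z)$, and put $p'\equiv p(z')$. Convexity along $a_i$, (6) and (13) give
$$p'\cdot v\le F(z'+v)-F(z')\le F(z_0+v)-F(z_0)+O(\eta)\qquad(v\in\mathcal V).$$
Thus $p'\in\mathcal N$ if $\eta$ is small enough.

Put $z_\delta\equiv z+\delta(\bar p'-\ell)$ for $0\le\delta\le\min\{\eta,t-u\}$. Applying (6) at $z'$ gives
$$F^\eta(z_\delta)\ge F^\eta(z)+\delta Q(p')-o(\delta).\tag{15}$$
For $0<\tau<\eta$, consider the parallel segment $w_\delta\equiv z_\delta+v^\eta+\tau e$. We have $z'\ll w_\delta$ for a positive offset and $w_\delta\ll z'$ for a negative one. Indeed, the mass of the extra pins exceeds $\eta$, while the observations to be simulated have mass $\delta\le\eta$.

If $w_\delta$ is regular, its state $p''$ is therefore comparable with $p'$. By (6) and (7), the right derivative of $F(w_\delta)$ is then
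$$p''\cdot\bar p'-Q(p'')=Q(p')-Q(p''-p')\le Q(p').$$
By Fubini's theorem, for almost every $\tau$ the point $w_\delta$ is regular for almost every $\delta$. Since $F$ is Lipschitz on the segment, we can integrate and let $\tau\to0$ to obtain
$$F(z_\delta+v^\eta)\le F(z+v^\eta)+\delta Q(p').\tag{16}$$
By (15) and (16), the pair $\big(u+\delta,(u\gamma+\delta p')/(u+\delta)\big)$ is admissible for small $\delta>0$. This contradicts maximality, so $u=t$.

Now let $\eta\to0$. Then let $\varepsilon\to0$ and let $\mathcal N$ shrink to $p$. Since $\mathcal V$ may contain any given offset, (13) and (14) yield (12).

By (1) and (12), every limit point of $p_n\equiv T_n(y)$ satisfies (11). Hence $p_n\to p$. Since $\nu_0\ge\tau_0e$, Lemma 1(c) gives $t\bar p_n\preceq y$ for large $n$, and so $T_n(t\bar p_n)\preceq p_n$. By (9) and (8),
$$G_n\ge G_n(t\ell)\ge\Psi_n(t\bar p_n)-tQ(p_n).$$
Using (12) and Lemma 5(a), we conclude that
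$$\liminf G_n\ge\Psi(y)-tQ(p)-C(1-t)\ge F(\ell)-2C(1-t).$$
Letting $t\to1$ completes the proof of the Claim.

*5) From stability to full stability.* Suppose that the first assertion of the theorem fails. By Lemma 4(a) and uniform integrability, there are $\varepsilon>0$ and a subsequence on which
$$|g(c_n^{\rm full})-G_n|>\varepsilon\tag{17}$$
has probability at least $\varepsilon$. Here $c_n^{\rm full}$ is the fully linked configuration. By Lemma 2, we may assume that $\Psi_n\to\Psi$ uniformly.

Choose a dense sequence $z_1,z_2,\dots$ in $\mathcal Z$ that contains $\ell$ and a dense subset of $\{t=0\}$. Let $c_{n,i}$ represent $z_i$, using $c_n^{\rm full}$ for $\ell$. The empirical measure of independent types converges to their law. Hence stability and Lemma 4 give $g(c_{n,i})\to\Psi(z_i)$ in probability whenever $z_i$ has no links.

Fix an integer $I$. By tightness and the pigeonhole principle, for large $n$ there is an event determined by $\Omega$, with probability bounded away from zero, on which the following hold:

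- inequality (17);
- each $g(c_{n,i})$ with $i\le I$ lies in a deterministic interval of length $1/I$;
- $|g(c_{n,i})-\Psi(z_i)|\le1/I$ for those $i\le I$ without links.

Letting $I\to\infty$ slowly gives events $\mathcal E_n$ with $P(\mathcal E_n)\ge n^{-1/2}$.

Condition the system on $\mathcal E_n$, and mark the new quantities by primes. The mean $E'[L'-L]$ is a conditional divergence, which is at most $\log(1/P(\mathcal E_n))$. Also, $E'[2^{L-L'}]\le1$ implies $E'[(L-L')_+]\le1$. Thus $E'|L'-L|=O(\log n)$. Lemma 4(a) gives $E'|L/n-g|=O(n^{-1/4})$.

Along a further subsequence, each $L'(c_{n,i})/n$ therefore converges in $L^1$ to a constant. Lemma 4, applied to the conditioned systems, shows that they are fully stable. Their limit $F$ equals $\Psi$ at $t=0$, and (17) gives $\liminf|F(\ell)-G_n|\ge\varepsilon$. This contradicts the Claim.

For the second assertion, perform the same construction, without (17), along any subsequence. The Claim then applies to both $\Psi_n$ and $\Psi'_n$ with the same $F$. ∎

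### B. Proof of Theorem 2

Apply Theorem 1 to the independent union of the source and the systems $(\boldsymbol V_j,A_j\boldsymbol V_j)$, with $\boldsymbol Y_j\equiv\boldsymbol V_j+\Pi_j\boldsymbol X_j$. The vector $\boldsymbol Y$ is uniform and independent of $(\boldsymbol X_{\mathcal K},S,\boldsymbol\Pi)$. We may therefore take it as the dither, and then $A_j\boldsymbol V_j=\boldsymbol a_j$. Expanding $P(\boldsymbol a_{\mathcal K},\boldsymbol Y|S,\boldsymbol\Pi)$ in both orders gives
$$\imath(\boldsymbol a_{\mathcal K}|S,\mathsf A_{\mathcal K})=\sum_j\imath(A_j\boldsymbol V_j)-\big[kn\log q-\imath(\boldsymbol Y|\boldsymbol a_{\mathcal K},S,\boldsymbol\Pi)\big].$$
Stability at $\nu=e$ says that $\imath(A_j\boldsymbol V_j)/n$ and $\imath(\boldsymbol X_{\mathcal K}|S)/n$ concentrate around their means. The first assertion follows. The second follows from
$$\imath(\boldsymbol X_{\mathcal K}|\boldsymbol a_{\mathcal K},S,\mathsf A_{\mathcal K})=\imath(\boldsymbol X_{\mathcal K}|S)-\imath(\boldsymbol a_{\mathcal K}|S,\mathsf A_{\mathcal K}).\qquad∎$$

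### C. Proof of Theorem 3

Let $\mathsf B_j$ be independent uniformly random functions with $\lceil2^{nR_j}\rceil$ values, and let $\boldsymbol b_j\equiv\mathsf B_j\boldsymbol X_j$. For any source,
$$\frac1n\imath(\boldsymbol b_{\mathcal K}|S,\mathsf B_{\mathcal K})-\min_{\mathcal J}\Big[\frac1n\imath(\boldsymbol X_{\mathcal J}|S)+\sum_{j\notin\mathcal J}R_j\Big]\to0\tag{18}$$
in probability. The upper bound holds because $\boldsymbol b_{\mathcal K}$ is a function of $(\boldsymbol X_{\mathcal J},\boldsymbol b_{\mathcal J^c})$ and $\mathsf B_{\mathcal K}$. For the lower bound, classify competing tuples by the set $\mathcal J$ of components on which they equal the source. This gives
$$E\big[P(\boldsymbol b_{\mathcal K}|S,\mathsf B_{\mathcal K})\,\big|\,\boldsymbol X_{\mathcal K},S\big]\le\sum_{\mathcal J}P(\boldsymbol X_{\mathcal J}|S)\,2^{-n\sum_{j\notin\mathcal J}R_j},$$
and Markov's inequality applies.

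Include $\mathsf B_j$ in the side information of its system. Then
$$L_n(\beta)=\imath(\mathsf B_j\boldsymbol V|\mathsf B_j)-\imath(\mathsf B_j\boldsymbol V|\boldsymbol V+\boldsymbol N,\boldsymbol M,\mathsf B_j).$$
By (18), this system is stable with limiting profile $R_j-\min\{R_j,h(\beta)\}$. This is also the limiting profile of $A_j$. The proof of Theorem 2 applies to both families, and by Theorem 1 their values of $G_n$ differ by $o(1)$. Stability of the source, with $e$ on $\mathcal J$ and $o$ elsewhere, shows that $\imath(\boldsymbol X_{\mathcal J}|S)/n$ concentrates. Thus (18) gives (5).

For the converse, take $(\boldsymbol X,S)=(\boldsymbol N,\boldsymbol M)$ with finitely supported $\beta$. Equicontinuity extends the result to all $\beta$. ∎

### D. Proof of Theorem 4

Let $n\equiv\bar dN$. The source repeats each symbol according to its column degree. The function sums consecutive groups of symbols according to the row degrees. Its interleaved ensemble gives $\mathsf AX^N$ up to sign and a known shift.

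Both systems consist of independent blocks of bounded length, so they are stable. Their transfer maps are those in the theorem, and
$$\bar d\,\Psi_X(\alpha)=\bar d\,[\log q-h(\alpha)]-H(X|S)+\sum_d\Lambda_dh(\sigma_d(\alpha)),$$
$$\bar d\,\Psi_1(\beta)=\sum_dP_d[\log q-h(\beta^{*d})],\qquad\bar dR_1=\sum_dP_d\log q.$$
Substitute these into (3) and (4), and apply Theorem 2. ∎

### E. Proof of Theorem 5

Let $\Delta_n\to0$. By Theorem 2, there are integers $\theta=o(n)$, with $\theta\to\infty$, such that the true tuple has posterior probability at least $2^{-\theta}$ with probability tending to one. At most $2^\theta$ tuples have this property. Let each encoder append a $2\theta$-bit value of an independent universal hash function. A wrong tuple in the list survives with probability at most $2^{-2\theta}$, so the error probability vanishes.

Conversely, $\liminf\Delta_n\ge0$ by Theorem 2. Suppose that $\Delta_n\ge2\varepsilon$ along a subsequence. As the additional bits vary, the decoder has $2^{o(n)}$ possible outputs. With probability tending to one, the true tuple has posterior probability at most $2^{-\varepsilon n}$. The probability of success is therefore at most $o(1)+2^{o(n)-\varepsilon n}$. ∎

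### F. Proof of Theorem 6

We use the sampling encoder of [24], [25]. First draw $(\boldsymbol U_{\mathcal K},\boldsymbol X,\boldsymbol Y_{\mathcal K})$ from the memoryless distribution. Let $A_j$ and $A'_j$ have $l_j$ and $l'_j$ rows, with sums $l$ and $l'$ over $j$. Put $\boldsymbol a_j\equiv\mathsf A_j\boldsymbol U_j$ and $\boldsymbol b_j\equiv\mathsf A'_j\boldsymbol U_j$. All densities below are conditional on the functions.

By Theorem 2, there is $\theta=o(n)$, with $\theta\to\infty$, such that with probability tending to one
$$\imath(\boldsymbol U_j|\boldsymbol a_j,\boldsymbol Y_j)\le\theta,\qquad\imath(\boldsymbol a_{\mathcal K},\boldsymbol b_{\mathcal K})\ge(l+l')\log q-\theta.$$
Append $m_1\equiv\lceil2\theta\rceil$ uniformly random rows to each $A_j$, and let $\boldsymbol s$ collect the values of the enlarged functions. As in Section VI-E, receiver $j$ recovers $\boldsymbol U_j$ from $(\boldsymbol s,\boldsymbol Y_j)$ with vanishing error probability.

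With probability tending to one, $\imath(\boldsymbol s)\le(l+km_1)\log q+\theta$, and hence
$$P(\boldsymbol b_{\mathcal K}|\boldsymbol s)\le2^{\theta'}q^{-l'},\qquad\theta'\equiv2\theta+km_1\log q.\tag{19}$$
Let $m_2\equiv\lceil2\theta'\rceil$. Define the message by $\boldsymbol w_j\equiv[I\ D_j]\boldsymbol b_j$, where $D_j$ is a uniformly random $(l'_j-m_2)\times m_2$ matrix. Two distinct vectors collide under this map with probability at most $q^{m_2-l'_j}$.

Let $P'$ be the restriction of $P(\cdot|\boldsymbol s)$ to the vectors satisfying (19), and let $|P'|$ be its mass. Its marginal on $\mathcal J$ is at most $2^{\theta'}\prod_{j\in\mathcal J}q^{-l'_j}$ at every point. Classifying pairs by the components on which they agree gives
$$q^{l'-km_2}\,E_D\Big[\sum_{\boldsymbol w}P'(\boldsymbol w)^2\Big]\le|P'|^2+2^k2^{\theta'}q^{-m_2}=|P'|^2+o(1).$$
By the Cauchy-Schwarz inequality, $\boldsymbol w_{\mathcal K}$ is uniform and independent of $\boldsymbol s$, up to a vanishing expected variational distance.

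Given $\boldsymbol s$ and uniform messages, the encoder draws $(\boldsymbol U_{\mathcal K},\boldsymbol X)$ from its conditional distribution. It sends an arbitrary word if that distribution is undefined. The resulting joint distribution is within $o(1)$ of the one above, so every receiver recovers its message with probability tending to one. Finally, fix good values of the functions, of $\boldsymbol s$, and of the encoder's choice for each message tuple. ∎

## VII. Conclusion

For stable sources and stable interleaved functions, the first-order failure of collision resistance and of saturation is given by one formula, (3). It is single-letter when the components consist of independent bounded blocks. In general, it reduces the interleaved system to memoryless problems for its separate components.

We have not obtained a rate of convergence or efficient algorithms. Extending the formula to nonlinear functions without a dither is left open.

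## Appendix

### A. Proof of Lemma 1

(a) Let $(M,M',N)$ be the coupling of Section II for $\alpha\preceq\alpha'$. Let $(K,K',N')$ be an independent one for $\beta\preceq\beta'$, and put $Y\equiv N+N'$. Since $I(M';K'|M,K)=0$,
$$\langle\alpha'-\alpha,\beta'-\beta\rangle=I(Y;M'|M,K,K')-I(Y;M'|M,K)=I(M';K'|Y,M,K)\ge0.$$

(b) Let $\sum_uf(u)=0$ and $m(-u)\equiv(1+\varepsilon f(u))/q$. Write $\mu(f)\equiv\sum_u\mu(u)f(u)$. Translation invariance gives
$$\langle\alpha,m\rangle=\int(1+\varepsilon\mu(f))\log(1+\varepsilon\mu(f))\,d\alpha(\mu).$$
The Taylor coefficients in $\varepsilon$ determine all moments of $\mu(f)$ of order at least two, and its mean is zero. Hence the law of every $\mu(f)$ is determined, and so is $\alpha$.

(c) Let $\phi$ be continuous and convex. All members of $\mathcal P$ have the uniform distribution as barycenter. After subtracting an affine function, we may assume that $\phi\ge0$ and $\int\phi\,do=0$. Put $\lambda\equiv\int\phi\,de$, so that $\phi\le q\lambda$.

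Couple $\mu_n\sim\alpha_n$ and $\mu\sim\alpha$ so that $\mu_n\to\mu$ almost surely. For $\varepsilon>0$, the event $\mu_n\ge(1-\varepsilon)\mu$ has probability tending to one. On this event, convexity gives $\phi(\mu_n)\le\phi(\mu)+\varepsilon q\lambda$. Thus $\int\phi\,d(\alpha_n-\alpha)\le q\lambda(\varepsilon+o(1))$, where $o(1)$ does not depend on $\phi$. Take $\varepsilon<\kappa/q$. ∎

### B. Proof of Lemma 2

The probability of an output, multiplied by a continuous function of the posterior, is continuous in the types. Hence $T_n$ is continuous. Degrading the probes replaces a posterior by its conditional expectation, so $T_n$ preserves the order.

By the chain rule, $E[L_n]$ depends on the type $m$ of one probe only through $E\langle\mu,m\rangle$, where $\mu$ is the posterior given the other probes. With $\nu_u\equiv\nu+u(\nu'-\nu)$, it follows that
$$\Psi_n(\nu')-\Psi_n(\nu)=\int_0^1T_n(\nu_u)\cdot(\nu'-\nu)\,du.$$
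The absolute value is at most $\max_p|p\cdot(\nu'-\nu)|$, which proves equicontinuity. For comparable $\nu$ and $\nu'$, Lemma 1(a) gives $[T_n(\nu_u)-T_n(\nu)]\cdot(\nu'-\nu)\ge0$, which proves (1). ∎

### C. Proof of Lemma 3

For ergodic sources and finitely supported $\nu$, apply the Shannon-McMillan-Breiman theorem. Lemma 4, whose proof does not use Lemma 3, extends the conclusion to every $\nu$.

For linear $A$, we have $L_n=\log|\mathrm{Im}A|-\imath(A\boldsymbol N|\boldsymbol M)$. This is independent of $\boldsymbol V$, so $g$ is constant and Lemma 4 gives stability. For independent systems, the variables $L_n$ add. ∎

### D. Proof of Lemma 4

(a) Generate each permutation as a product of transpositions $(1\,I_1)\cdots(n\,I_n)$, with independent $I_i$ uniform on $\{i,\dots,n\}$. Given $\Omega$, the variable $L(c)$ is a function of $O(n)$ independent variables, namely the $I_i$ and the probe noises.

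Resampling one of these affects at most three observations. The choice of those observations is independent of $\Omega$ and the noises. By the chain rule, the change in $L(c)$ is a difference of two conditional information densities of variables with at most $q^3$ values. Its second moment is bounded in terms of $q$. The Efron-Stein inequality, applied given $\Omega$ and then averaged, proves (a).

(b) Removing one observation changes $ng$ by at most $2\log q$ in $L^1$. Next consider a probe of type $m$ on a symbol $x$, whose posterior given the other observations is $\mu$. Averaged over its noise, it contributes $\sum_ym(y-x)\log[q(\mu*m)(y)]$ to $L(c)$. Given the other observations, $x$ has law $\mu$. The functions
$$(\mu,m)\mapsto\mu(x)m(y-x)\log(\mu*m)(y)$$
are uniformly continuous, because $\mu(x)m(y-x)\le(\mu*m)(y)$. Thus a small change of one type changes $ng$ by a uniformly small amount in $L^1$. Summing over the observations proves (b). ∎

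### E. Proof of Lemma 5

All entropies and posteriors here are conditional on $S$ and the permutations.

(a) Adding a batch of $b$ observations increases $E[L]$ by $b\log q$ minus their conditional entropy. This amount lies in $[0,b\log q]$, and it can only grow when more observations are already present. The bounds and midpoint convexity follow, and $F$ is continuous.

(b) Let $c_n$ represent $z$ and contain at least $\kappa n$ pins in each class, for some $\kappa>0$. Let $p_{n,r}$ be the law of the posterior of an unused slot of class $r$.

*Nearby configurations.* Fix a small $\theta>0$. Call a configuration *near* if it arises from $c_n$ by deleting and adding observations that occupy at most $\theta n$ slots per class in total. Let $c_n^\pm$ have $\lceil\theta n\rceil$ more or fewer pins per class than $c_n$.

Pins can simulate any observation on their slots. After relabeling slots, $c_n^+$ therefore simulates every near configuration, and every near configuration simulates $c_n^-$. So the entropy of an unused slot under a near configuration lies between its values under $c_n^+$ and $c_n^-$.

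A new pin increases $E[L]$ by $\log q$ minus this entropy. Hence the difference of these two values, summed over the classes, has upper limit at most
$$\gamma(\theta)\equiv\frac{F(z+2\theta e)-F(z+\theta e)}\theta-\frac{F(z-\theta e)-F(z-2\theta e)}\theta.$$
Regularity gives $\gamma(\theta)\to0$ as $\theta\to0$.

Compare a near configuration and $c_n$ with their common part, which is also near. Pinsker's inequality shows that their posteriors of a slot unused by both differ by $O(\sqrt{\gamma(\theta)})+o(1)$ in expected variational distance.

Suppose next that a configuration is near and remains near after one more pin. Then two unused slots have conditional mutual information at most $\gamma(\theta)+o(1)$. Their joint posterior is therefore close to the product of their posteriors $\mu_r,\mu_{\bar r}$ under $c_n$.

At any such configuration, one additional observation thus increases $E[L]$ by
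$$\langle p_{n,r},m\rangle\ \text{ for a probe},\qquad E\langle\mu_r,\mu_{\bar r}\rangle\ \text{ for a link},\tag{20}$$
up to a uniform error that vanishes as $n\to\infty$ and then $\theta\to0$.

*Identification of the state.* Add probes representing $\delta a$, and sum (20) with $\theta=2\delta$. For every limit point $p$ of $p_n$, the right derivative of $F$ along $a$ equals $p\cdot a$. By Lemma 1(b), $p_n$ converges to a limit $p=p(z)$ that does not depend on the choice of $c_n$.

*Links.* Let $O$ consist of $S$, the outputs of $c_n$ and the positions assigned to its used slots. Let $\hat p_r$ be the empirical law of the posteriors over the remaining positions of class $r$. Given $O$, the unused slots are filled uniformly and independently across classes. Hence
$$E\langle\mu_r,\mu_{\bar r}\rangle=E\langle\hat p_r,\hat p_{\bar r}\rangle.$$

Add $b\equiv\lfloor\delta n\rfloor$ probes of type $m$ to class $r$, and let $L_+$ be the increase of $L$. By full stability, $L_+/b$ converges in $L^1$ to a constant, and so does $E[L_+|O]/b$. By the previous paragraph, this constant tends to $\langle p_r,m\rangle$ as $\delta\to0$.

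Subadditivity of entropy gives $E[L_+|O]/b\ge\langle\hat p_r,m\rangle$. The positive part of $\langle\hat p_r-p_r,m\rangle$ therefore tends to zero in $L^1$. The mean of $\langle\hat p_r-p_r,m\rangle$ also tends to zero, so the variable itself tends to zero in $L^1$. By equicontinuity in $m$, so does the supremum of its absolute value over $m$. Consequently,
$$E\langle\hat p_r,\hat p_{\bar r}\rangle\to\langle p_r,p_{\bar r}\rangle.$$

Finally, choose $c_n$ to contain a part representing $\delta v_1$. Remove this part and add one representing $\delta v_2$, one observation at a time. Summing (20), with $\theta$ a sufficiently large constant multiple of $\delta$, gives (6).

(c) Represent $z'$ by placing its extra pins on slots that include those used by $v_1$. Its outputs then simulate those of a configuration representing $z$. The laws of the posteriors are therefore ordered, and the order is preserved in the limit. ∎
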